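\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Sdpp}{\mathbb{S}_d^{++}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Gaussian graphical model selection with one convex penalty\\ and no irrepresentability condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
The graphical lasso, and hence its Wasserstein distributionally robust formulation, needs an irrepresentability condition to avoid false edges. We show that convexity is not the cause. For each dimension $d$ we construct one convex penalty, independent of the data, the sample size and the true model, whose penalized likelihood estimator is selection consistent for every nonsingular Gaussian distribution. At any condition number, it recovers the graph from order $d^2/\rho^4$ observations, where $\rho$ is the smallest nonzero absolute partial correlation. A second, data-driven tuning controls the family-wise error rate at every sample size with no lower bound on $\rho$. That tuning is $\sqrt n$-consistent, but needs $n$ exponentially large in $d$ to have power. The penalty cannot be replaced by a norm: for $d\ge3$, every norm penalty with vanishing radius has asymptotic family-wise error rate at least $1/2$ on a model with condition number below $98$. For each $\kappa<\sqrt2$, however, there is a norm for which the robust selection radius controls this error rate, for large $n$, on all models with condition number at most $\kappa$.
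\end{abstract}

\section{Introduction}

The graph of a Gaussian vector $X\in\mathbb R^d$ with covariance $\Sigma$ joins $i$ and $j$ when the precision matrix $\Omega=\Sigma^{-1}$ has $\Omega_{ij}\neq0$ \citep{dempster,lauritzen}. It can be selected by testing partial correlations, which controls the family-wise error rate (FWER), the probability of reporting any false edge \citep{drton}. It can also be selected by the graphical lasso, which returns the graph and an estimate of $\Omega$ from a single convex program \citep{yuan,friedman}. We ask whether convex regularization can offer the guarantees of testing.

\citet{cisneros} wrote the graphical lasso as a distributionally robust optimization (DRO) problem over a Wasserstein ball. Their robust selection (RobSel) rule sets the radius from a confidence level $1-\alpha$. \citet{tran} then stated that this choice has asymptotic FWER at most $\alpha$ for every $\Omega$. That statement does not hold as given (Section~\ref{sec:lasso}). The obstacle is familiar: shrinkage of the true edges leaks into the missing ones unless $\Omega$ satisfies an \emph{irrepresentability} condition \citep{meinshausen,ravikumar}. Conditions of this kind are necessary for broad families of convex penalties \citep{lee,graczyk}. The recent adversarial formulation of \citet{xie} modifies the condition but still requires one.

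The known ways around the condition give up on a fixed convex penalty. They threshold an estimate afterwards \citep{cai}, take weights from a pilot estimate \citep{fan}, or use a nonconvex penalty whose shape changes with $n$. The closest result to ours is that of \citet{loh}, who prove support recovery without irrepresentability for nonconvex penalties, under bounds on the spectrum and on the weakest edge. To our knowledge, it has not been known whether any one convex penalty works for all $\Omega$.

We construct such a penalty from likelihood ratio statistics of nested graphical models (Theorem~\ref{thm:main}). It is selection consistent for every $\Omega$, with a sample size that is polynomial in $d$ and $1/\rho$ and does not involve the condition number (Corollary~\ref{cor:rec}). A more conservative tuning controls the FWER in finite samples, however weak some edges are (Corollary~\ref{cor:fwer}). We then return to the Wasserstein formulation, in which the penalty is a norm. The statement of \citet{tran} can be rescued by changing the ground metric when the condition number is bounded below $\sqrt2$, and cannot be rescued by any norm when condition numbers up to $98$ are allowed (Theorem~\ref{thm:norm}).

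Several ingredients have precedents. One part of our penalty has the shape of the minimax concave penalty of \citet{zhang}, and offsetting concavity by the curvature of the likelihood is central in that paper and in \citet{loh}. \citet{carter} obtain scale invariance by penalizing partial correlations. The geometric requirement that our penalty meets resembles the condition of \citet{dupuis} for the Skorokhod problem.

\section{Convex regularization and family-wise error rate}

Let $d\ge2$, let $X_1,\dots,X_n$ be independent copies of a mean-zero vector with covariance $\Sigma$ in the positive definite cone $\Sdpp$, and let $A_n=n^{-1}\sum_iX_iX_i^\top$. We study
\begin{equation}\label{eq:est}
\hat K_\lambda(A)=\argmin_{K\in\Sdpp}\ \{\tr(KA)-\log|K|+\lambda R(K)\}
\end{equation}
at $A=A_n$. When $R$ is a norm, the objective is the worst expected loss over a $1$-Wasserstein ball of radius $\lambda$ around the empirical law of the $X_iX_i^\top$, with the dual norm as ground metric. Indeed, the means of the laws in that ball are exactly the matrices within dual distance $\lambda$ of $A_n$ \citep[compare][]{cisneros}. RobSel takes $R$ to be the entrywise $\ell_1$ norm and uses the bootstrap to approximate the radius
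\begin{equation}\label{eq:robsel}
\delta=\inf\{s>0:\ \mathbb P(\|A_n-\Sigma\|_\infty\le s)\ge1-\alpha\},
\end{equation}
where $\|\cdot\|_\infty$ is the largest absolute entry.

Let $\cE$ be the set of the $m=\binom d2$ pairs of variables. For $e=\{i,j\}$, write $r_e(K)=-K_{ij}/\sqrt{K_{ii}K_{jj}}$ for the partial correlation. For $\Xi\subseteq\cE$, let $V_\Xi$ be the space of symmetric matrices that vanish on $\Xi$. Given $S\in\Sdpp$ and $K=S^{-1}$, the \emph{deviance} of deleting the edges in $\Xi$ is
\[
D_\Xi(S)=\min_{U\in V_\Xi\cap\Sdpp}\{\tr(US)-\log|US|-d\},
\]
and $K_\Xi(S)$ denotes the minimizer. We use the following standard facts \citep{dempster,lauritzen}. The matrix $K_\Xi$ is the unique element of $V_\Xi\cap\Sdpp$ whose inverse agrees with $S$ outside $\Xi$. It depends smoothly on $S$ and does not depend on the entries of $S$ in $\Xi$. The deviance equals $\log|K|-\log|K_\Xi|$ and increases with $\Xi$. Finally,
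\[
D_\emptyset=0,\qquad D_{\{e\}}=-\log\{1-r_e(K)^2\},\qquad D_\cE=-\log\zeta,\quad\text{where } \zeta(S)=\frac{|S|}{\prod_iS_{ii}}.
\]
In particular, $r_e(K)^2\le D_\Xi$ for $e\in\Xi$.

\subsection{A penalty that needs no irrepresentability condition}

Let $c_0$ be a small absolute constant. As functions of $S$, define
\[
g_\Xi=\min_{f\notin\Xi}|r_f(K_\Xi)|,\qquad t=c_0d^{-4}\zeta^3,\qquad w_\Xi=t^{\,m+1-|\Xi|},\qquad \tau=t^{\,m+1}.
\]
Here and below, a minimum over no pairs equals $1$. Thus $g_\Xi$ is the strength of the weakest edge left in the fitted model. Set
\begin{align*}
P_1&=-c_0\sum_{\emptyset\ne\Xi\subseteq\cE}\Big(c_0g_\Xi-\sqrt{D_\Xi}\Big)_+^2,\\
P_2&=t\max_{\Xi_0\supsetneq\dots\supsetneq\Xi_L=\emptyset}\Big\{w_{\Xi_0}-D_{\Xi_0}+\sum_{i=1}^L(w_{\Xi_{i-1}}+w_{\Xi_i})\sqrt{D_{\Xi_{i-1}}-D_{\Xi_i}}\Big\},
\end{align*}
where the maximum runs over chains of every length $L\ge0$. With $P=P_1+P_2$, our penalty is
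\begin{equation}\label{eq:pen}
R(K)=P(K^{-1})-\log|K|.
\end{equation}
The function $P$ is continuous and is unchanged by rescaling the variables. The term $-\log|K|$ supplies curvature, and by itself would only multiply the estimate by $1+\lambda$. The proof will show that only sets of the form $\{e:|r_e(K)|\le\theta\}$ are needed in $P_1$ and $P_2$. Hence $R(K)$ can be evaluated with at most $m$ maximum likelihood fits.

\begin{theorem}[A universal convex penalty]\label{thm:main}
There are absolute constants $c_0,c\in(0,1)$ such that the following holds for every $d\ge2$. The penalty \eqref{eq:pen} is convex on $\Sdpp$. For every $A\in\Sdpp$ and $0\le\lambda\le1$, problem \eqref{eq:est} has a unique solution $\hat K$, with these properties.
\begin{enumerate}
\item[(i)] $\|(1+\lambda)^{-1}A^{1/2}\hat KA^{1/2}-I\|_F\le\lambda$. In particular, $\hat K_e$ has the sign of $(A^{-1})_e$ whenever $|r_e(A^{-1})|>\lambda$.
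\item[(ii)] Let $\emptyset\ne Z\subseteq\cE$ and $\gamma=\tau(A)+\min_{f\notin Z}|r_f(A^{-1})|$. If
\[
\lambda\le c\gamma\qquad\text{and}\qquad\sqrt{D_Z(A)}\le c\lambda\gamma,
\]
then $\hat K_e=0$ for every $e\in Z$.
\end{enumerate}
\end{theorem}

The two summands of $\gamma$ come from $P_2$ and $P_1$, respectively. The idea is that, at a matrix vanishing on $Z$, the penalty involves only models that delete all of $Z$. Their fits do not depend on the covariances in $Z$, so to first order the shrinkage of other edges cannot leak into $Z$.

\begin{proof}
In this proof, $C$ and $O(\cdot)$ denote absolute constants that do not depend on $c_0$. Put $\langle U,W\rangle_K=\tr(UK^{-1}WK^{-1})$, with norm $\|\cdot\|_K$. Then
\begin{equation}\label{eq:entry}
|U_{ij}|\le\|U\|_K\sqrt{K_{ii}K_{jj}}\qquad\text{for all }i,j.
\end{equation}
Hence the first two derivatives of $r_e$ at $K$ are $O(1)$ in this norm, and the derivative in direction $U$ is
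\begin{equation}\label{eq:dr}
-U_{ij}/\sqrt{K_{ii}K_{jj}}+O(|r_e(K)|\,\|U\|_K).
\end{equation}
If $\|U-K\|_K=\beta\le1/2$, then $U\in\Sdpp$, the inner products at $U$ and $K$ agree up to a relative error $O(\beta)$, and $|r_e(U)-r_e(K)|\le C\beta$. If also $U\in V_\Xi$, then $D_\Xi(K^{-1})\le\beta^2$, because $y-\log(1+y)\le y^2$ for $|y|\le1/2$.

In Steps 1--3 we fix $S$ and $K=S^{-1}$, and write $r_e=r_e(K)$. For a symmetric $X$, let $|X|_S=\|KXK\|_K$. Dots denote derivatives along $S+vX$ at $v=0$, where $|X|_S=1$. We put $x=KXK$, so that $\tr(UX)=\langle U,x\rangle_K$. The orthogonal projection onto $V_\Xi$ for $\langle\cdot,\cdot\rangle_K$ is $\Pi_\Xi$. A \emph{minorant} of a function at $S$ is a $C^2$ function that lies below it near $S$ and equals it at $S$.

\medskip\noindent\emph{Step 1: derivatives of deviances.}
There is an absolute $c_1>0$ such that, if $\Theta\subseteq\Xi$ and $D_\Xi\le c_1$, then in the norm $\|\cdot\|_K$:
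\begin{enumerate}
\item[(a)] $K_\Xi-K=O(\sqrt{D_\Xi})$ and $\Pi_\Xi(K_\Xi-K)=O(D_\Xi)$;
\item[(b)] $\dot K_\Xi=-\Pi_\Xi x+O(\sqrt{D_\Xi})$, $\ \ddot K_\Xi=O(1)$, $\ \dot D_\Xi=\langle K_\Xi-K,x\rangle_K$, and $\ddot D_\Xi=O(1)$;
\item[(c)] if $F=D_\Xi-D_\Theta>0$, then $\sqrt F$ has first derivative $O(1)$ and second derivative at least $-C$.
\end{enumerate}
To see this, put $\Delta=K_\Xi-K_\Theta$ and $\beta=\|\Delta\|_{K_\Theta}$. For $W\in V_\Xi\subseteq V_\Theta$,
\begin{equation}\label{eq:lik}
\tr(WK_\Xi^{-1})=\tr(WS)=\tr(WK_\Theta^{-1}).
\end{equation}
Taking $W=K_\Xi$ gives $F=\sum_i\{y_i-\log(1+y_i)\}$, where the $y_i$ are the eigenvalues of $\Delta K_\Theta^{-1}$. As $F\le c_1$, $\beta$ is small and $2F=\beta^2+O(\beta^3)$. Expanding $K_\Xi^{-1}$ around $K_\Theta$ in \eqref{eq:lik} gives
\begin{equation}\label{eq:orth}
\langle W,\Delta\rangle_{K_\Theta}=O(\beta^2)\|W\|_{K_\Theta},\qquad W\in V_\Xi.
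\end{equation}
The case $\Theta=\emptyset$ proves (a). So the norms at $K$, $K_\Theta$ and $K_\Xi$ are comparable.

Differentiating the first equality in \eqref{eq:lik} gives, for $W\in V_\Xi$,
\[
\langle W,\dot K_\Xi\rangle_{K_\Xi}=-\tr(WX),\qquad
\langle W,\ddot K_\Xi\rangle_{K_\Xi}=2\langle W,\dot K_\Xi K_\Xi^{-1}\dot K_\Xi\rangle_{K_\Xi}.
\]
By the envelope theorem, $\dot D_\Xi=\tr\{(K_\Xi-K)X\}$, and so $\ddot D_\Xi=1-\|\dot K_\Xi\|^2_{K_\Xi}$. This proves (b).

For (c), use the inner product at $K_\Theta$. Let $z=O(1)$ be the norm of the projection of $K_\Theta XK_\Theta$ onto the orthogonal complement of $V_\Xi$ in $V_\Theta$. The formula for $\ddot D$ gives $\ddot F=z^2+O(\beta)$. Since $\Delta\in V_\Theta$, \eqref{eq:orth} gives $|\dot F|=|\tr(\Delta X)|\le\beta z+O(\beta^2)$. Therefore $\dot F/\sqrt F=O(1)$ and $2F\ddot F-\dot F^2\ge-C\beta^3$. The second derivative of $\sqrt F$ is $(2F\ddot F-\dot F^2)/(4F^{3/2})$, which proves (c).

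\medskip\noindent\emph{Step 2: a minorant of $P_1$.}
Call $\Xi\neq\emptyset$ \emph{active} if $g_\Xi>0$ and $\sqrt{D_\Xi}\le c_0g_\Xi$. Only active sets contribute to $P_1$. For small $c_0$, (a) shows that an active set satisfies
\begin{equation}\label{eq:active}
|r_e|\le\sqrt{D_\Xi}\le c_0g_\Xi\quad(e\in\Xi),\qquad |r_f|\ge g_\Xi/2\quad(f\notin\Xi).
\end{equation}
The active sets are therefore nested, say $\Xi_1\subsetneq\dots\subsetneq\Xi_J$. In this step we abbreviate the subscript $\Xi_j$ to $j$. For $j<J$, applying \eqref{eq:active} to a pair in $\Xi_{j+1}\setminus\Xi_j$ gives $g_j\le2\sqrt{D_{j+1}}$. For $c_0\le1/16$, it follows that
\begin{equation}\label{eq:geom}
g_j\le g_{j+1}/8,\qquad\sqrt{D_j}\le\sqrt{D_{j+1}}/8.
\end{equation}
Thus $\sum_jg_j\le2$ and $P_1$ is bounded. If $\Xi_j\ne\cE$, let $f_j$ attain the minimum defining $g_j$. For $j<J$ we have $|r_{f_j}|\le2g_j<g_{j+1}/2$, so $f_j\in\Xi_{j+1}$.

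Near $S$, define $y_j=c_0|r_{f_j}(K_j)|-\sqrt{D_j}$. Here the first term is replaced by $c_0$ if $\Xi_j=\cE$, and the second is omitted if $D_j(S)=0$. Then $-c_0y_j^2$ is a minorant of the term of $P_1$ indexed by $\Xi_j$. At $S$ we have $0\le y_j\le g_j$, and Step 1 gives $\dot y_j=O(1)$ and $\ddot y_j\le C$.

We claim that $\sum_j\dot y_j^2\le C$. Let $\Pi_0$ be the identity, $K_0=K$ and $\Pi_{J+1}=0$. Put $z_j=\|(\Pi_{j-1}-\Pi_j)x\|_K$, so that $\sum_{j=1}^{J+1}z_j^2=1$. The matrix $\Pi_{j+1}x$ vanishes at $f_j$. By (b), \eqref{eq:entry} and \eqref{eq:dr}, the derivative of $r_{f_j}(K_j)$ is therefore $O(z_{j+1}+g_j)$. Next, $K_i-K_{i-1}$ lies in the range of $\Pi_{i-1}$. By (a), it has norm $O(\sqrt{D_i})$, and its image under $\Pi_i$ is $O(D_i)$. Hence, when $D_j>0$,
\[
\frac{|\dot D_j|}{\sqrt{D_j}}\le\sum_{i\le j}\frac{|\langle K_i-K_{i-1},x\rangle_K|}{\sqrt{D_j}}\le C\sum_{i\le j}8^{\,i-j}(z_i+g_i).
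\]
Young's convolution inequality now proves the claim.

An inactive set contributes nothing near $S$ unless $g_\Xi(S)=D_\Xi(S)=0$. For such a set, (b) gives $g_\Xi(S')\le C|S'-S|_S$ for $S'$ near $S$. Applying \eqref{eq:geom} at $S'$ shows that all these sets together contribute at least $-Cc_0|S'-S|_S^2$. So
\[
S'\longmapsto-c_0\sum_jy_j(S')^2-Cc_0|S'-S|_S^2
\]
is a minorant of $P_1$. Its first derivative is $O(c_0)$ and its second derivative is at least $-Cc_0$.

\medskip\noindent\emph{Step 3: the maximizing chains and a minorant of $P_2$.}
Put $r(\Xi)=\max_{e\in\Xi}|r_e|$, with $r(\emptyset)=0$. We first show that
\begin{equation}\label{eq:comp}
r(\Xi)^2\le D_\Xi\le\Lambda\,r(\Xi)^2,\qquad\Lambda=36d^4\zeta^{-3}.
\end{equation}
Rescale so that $S$ has unit diagonal. Its eigenvalues then lie in $[\zeta/3,d]$, because any $d-1$ of them have product at most $\{d/(d-1)\}^{d-1}<3$. Let $U$ be $K$ with its entries in $\Xi$ set to zero. Then $\beta=\|U-K\|_K\le3d^2r(\Xi)/\zeta$. If $\beta\le1/2$, then $D_\Xi\le\beta^2$. Otherwise, $D_\Xi\le-\log\zeta\le4\beta^2/\zeta$. This proves \eqref{eq:comp}. We take $c_0$ so small that $t\Lambda\le1/16$.

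Call $\Xi$ \emph{closed} if $\Xi=\{e:|r_e|\le r(\Xi)\}$. If $\Xi$ is not closed, form $\Xi^+$ by adding one pair $e\notin\Xi$ with $|r_e|\le r(\Xi)$. By \eqref{eq:comp},
\begin{equation}\label{eq:plus}
D_{\Xi^+}\le\Lambda D_\Xi,\qquad w_{\Xi^+}=w_\Xi/t.
\end{equation}
Take a maximizing chain in $P_2$, and let $j$ be the first index with $D_{\Xi_j}=0$. We claim that
\begin{equation}\label{eq:closed}
D_{\Xi_0}\le4t,\qquad\text{and}\qquad\Xi_0,\dots,\Xi_j\text{ are closed}.
\end{equation}
Let $T_\Xi$ be the largest value of the sum in $P_2$ over chains that start at $\Xi$. The weights decrease geometrically along a chain, so
\[
w_\Xi\sqrt{D_\Xi}\le T_\Xi\le2w_\Xi\sqrt{D_\Xi}.
\]
Write $w=w_{\Xi_0}$ and $D=D_{\Xi_0}$. The maximum in $P_2$ is at least $w_\emptyset>0$ and at most $w-D+2w\sqrt D$. This forces $D\le4w\le4t$, and shows that the maximum is at most $w+w^2\le2w$. If $\Xi_0$ were not closed, a chain starting at $\Xi_0^+$ would have value at least $w/t-4\Lambda w>2w$. So $\Xi_0$ is closed.

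Now let $1\le i\le j$, and suppose that $\Xi=\Xi_{i-1}$ is closed. Put $\theta=w_{\Xi_i}/w_\Xi\le t$ and $u=D_{\Xi_i}/D_\Xi$. The tail of the chain attains $T_\Xi$, so
\[
1\le\frac{T_\Xi}{w_\Xi\sqrt{D_\Xi}}\le(1+\theta)\sqrt{1-u}+2\theta\sqrt u\le1-\frac u2+3\theta.
\]
Thus $u\le6\theta$. Suppose that $\Xi_i$ is not closed. Then $\Xi_i^+\subseteq\Xi$, because $\Xi$ is closed. The inclusion is strict, because $D_{\Xi_i^+}/D_\Xi\le6\Lambda\theta<1$ by \eqref{eq:plus}. The chain $\Xi\supsetneq\Xi_i^+\supsetneq\emptyset$ then gives
\[
\frac{T_\Xi}{w_\Xi\sqrt{D_\Xi}}\ge(1+\theta/t)(1-6\Lambda\theta)\ge1+\theta(1/t-12\Lambda)\ge1+4\theta.
\]
This contradiction proves \eqref{eq:closed}. The terms after $\Xi_j$ vanish, so if $\Xi_j\neq\emptyset$ we may take the next set to be $\emptyset$. We have also shown that $0<P_2\le2t^2$.

Keep this chain fixed near $S$, and omit the square roots that vanish at $S$. The result is a minorant of $P_2$. It is a sum of terms $t^kH$, at most two for each $k\ge1$, where $H$ is $1$, $-D_{\Xi_0}$, or a square root covered by (c). By \eqref{eq:closed} and Step 1, $H$ and $\dot H$ are $O(1)$, and $\ddot H\ge-C$. Since $|X_{ii}|\le S_{ii}$ and $|\tr(KX)|\le\sqrt d$, the first two derivatives of $\log t$ are $O(d)$. Moreover, $d^2\sum_kk^2t^k=O(c_0)$. So this minorant also has first derivative $O(c_0)$ and second derivative at least $-Cc_0$.

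\medskip\noindent\emph{Step 4: convexity and part (i).}
Fix $c_0$ so small that $P$ has, at every $S$, a minorant $\varphi$ with
\begin{equation}\label{eq:minor}
|\dot\varphi|\le1/20,\qquad\ddot\varphi\ge-1/20\qquad\text{whenever }|X|_S=1.
\end{equation}
A continuous function on an interval is strictly convex if it has, at each point, a minorant with positive second derivative. Otherwise, subtracting a chord would produce an interior maximum, and the minorant would have a local maximum there too.

If $\|U\|_K=1$, the curve $(K+vU)^{-1}$ has velocity of norm $1$ and acceleration of norm at most $2$, measured by $|\cdot|_S$ at $v=0$. So $\varphi\{(K+vU)^{-1}\}$ has second derivative at least $-3/20$, while $-\log|K+vU|$ has second derivative $1$. Hence $R$ is convex.

Replace $K$ by $(1+\lambda)S^{-1}$ in \eqref{eq:est}. As $P$ is scale invariant, the problem becomes
\[
\min_{S\in\Sdpp}\ \ell(S)+\mu P(S),\qquad\ell(S)=\tr(S^{-1}A)+\log|S|,\qquad\mu=\frac\lambda{1+\lambda}.
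\]
A minimizer exists because $\ell$ has compact sublevel sets and $P$ is bounded and continuous. It is unique because \eqref{eq:est} is strictly convex. From now on $S$ is this minimizer and $K=S^{-1}=\hat K/(1+\lambda)$.

The first bound in \eqref{eq:minor} holds at every point and in both directions along a line. It therefore bounds the Dini derivatives of $P$ and gives $|P(S+vX)-P(S)|\le\{1/20+o(1)\}|v|$ for $|X|_S=1$. The gradient of $\ell$ is $K-KAK$, so minimality yields
\[
\beta:=\|A^{1/2}KA^{1/2}-I\|_F=\|I-K^{1/2}AK^{1/2}\|_F\le\mu/20.
\]
Together with \eqref{eq:entry} at $A^{-1}$, this proves (i).

\medskip\noindent\emph{Step 5: part (ii).}
The case $\lambda=0$ is immediate, so let $\lambda>0$. Put $B=A^{-1}$ and $U=K_Z(A)\in V_Z$. For small $c$, (a) gives $\|U-B\|_K\le C\sqrt{D_Z(A)}$. Hence $D_Z(S)\le C\{D_Z(A)+\beta^2\}\le C\lambda^2$, which is small.

Suppose that $K$ does not vanish on $Z$. Put
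\[
S_0=K_Z(S)^{-1},\qquad X=S-S_0,\qquad S_v=S_0+vX,\qquad b=|X|_S>0.
\]
The matrix $X$ is supported on $Z$. Since $b=O(\sqrt{D_Z(S)})$ is small, $0.9b\le|X|_{S_v}\le1.1b$ for $0\le v\le1$. The function $h(v)=D_Z(S_v)=\log|S_0|-\log|S_v|$ satisfies $h(0)=h'(0)=0$ and $h''(v)=|X|_{S_v}^2$. Thus $\sqrt{h(v)}\ge0.6bv$. For every $\Xi\supseteq Z$, the fit $K_\Xi$ is constant along the segment. So $g_\Xi$ is constant, and
\begin{equation}\label{eq:shift}
D_\Xi(S_v)=D_\Xi(S_0)+h(v).
\end{equation}

We compare $P(S_v)$ with $P(S_0)$ as $v\downarrow0$. In $P_1$, the terms with $\Xi\supseteq Z$ do not decrease, by \eqref{eq:shift}. The term $\Xi=Z$ increases by at least $2c_0^2g_Z\sqrt{h(v)}-o(v)$. If a set missing some $e\in Z$ is active at $S_v$, then $g_\Xi\le2|r_e(S_v^{-1})|\le2\sqrt{h(v)}$ by \eqref{eq:active}. The remaining terms are therefore $o(v)$.

In $P_2$, keep the chain of Step 3 that is maximizing at $S_0$. Its sets $\Xi_0,\dots,\Xi_j$ are closed, so they contain $Z$. By \eqref{eq:shift}, their deviance differences are constant, while $D_{\Xi_0}$ and $t$ change by $o(v)$. The last step, from $\Xi_j$ to $\emptyset$, contributes at least $\tau(S_0)\sqrt{h(v)}-o(v)$. Also $\tau(S_0)\ge\tau(S)$.

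So $p(v)=P(S_v)$ has right derivative at least $c_0^2b\{g_Z(S)+\tau(S)\}$ at $0$. By \eqref{eq:minor}, $p(v)+b^2v^2/8$ is convex. Consequently its left derivative at $1$ exists, and
\begin{equation}\label{eq:kink}
p'(1-)\ge c_0^2b\{g_Z(S)+\tau(S)\}-b^2/4.
\end{equation}

For the likelihood, write $K-KAK=B-K-(K-B)A(K-B)$. We have $-\tr(KX)=h'(1)\ge b^2/2$. Since $\tr(UX)=0$, we also have $\tr(BX)=\tr\{(B-U)X\}$. Therefore
\begin{equation}\label{eq:ell}
\frac{d}{dv}\ell(S_v)\Big|_{v=1}\ge b^2/2-Cb\big\{\sqrt{D_Z(A)}+\beta^2\big\}.
\end{equation}

It remains to replace $S$ by $A$ in \eqref{eq:kink}. As $\|K_Z(S)-B\|_B\le C\lambda$, we have $g_Z(S)\ge\min_{f\notin Z}|r_f(B)|-C\lambda$. From $(1-\beta)S\preceq A\preceq(1+\beta)S$ we get $|\log\zeta(S)-\log\zeta(A)|\le3d\beta$. Hence
\[
\tau(S)\ge\tau(A)\{1-9(m+1)d\beta\}\ge\tau(A)-\lambda.
\]
For small $c$, it follows that $g_Z(S)+\tau(S)\ge\gamma/2$.

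Because $S=S_1$ is a minimizer, the left derivative of $\ell(S_v)+\mu p(v)$ at $1$ is at most zero. By \eqref{eq:kink}, \eqref{eq:ell} and $\lambda/2\le\mu\le1$,
\[
c_0^2\lambda\gamma/4\le C\big\{\sqrt{D_Z(A)}+\lambda^2\big\}\le2Cc\lambda\gamma.
\]
This is false once $c$ is small enough, so $K$ vanishes on $Z$.
\end{proof}

Applying part (ii) to the set of all missing edges gives exact recovery.

\begin{corollary}[Recovery of every graph]\label{cor:rec}
Let $\rho$ be the minimum of $|r_e(\Omega)|$ over the edges of $\Omega$, and let $\varepsilon_n=\|\Omega^{1/2}A_n\Omega^{1/2}-I\|_F$. There is an absolute constant $C_1$ such that $\hat K_\lambda(A_n)$ has the same sign pattern as $\Omega$ whenever
\[
C_1\varepsilon_n/\rho\le\lambda\le\rho/C_1.
\]
Consequently, the following hold for every $\Omega\in\Sdpp$.
\begin{enumerate}
\item[(i)] If the data have finite fourth moments, $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, then the sign pattern is recovered with probability tending to one.
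\item[(ii)] For Gaussian data, let $\lambda^2$ be the $1-\alpha$ quantile of $\varepsilon_n$, which depends only on $(n,d,\alpha)$. The sign pattern is recovered with probability at least $1-\alpha$ if $n\ge C_2\,d\{d+\log(2/\alpha)\}/\rho^4$, where $C_2$ is absolute.
\end{enumerate}
\end{corollary}

\begin{proof}
The hypothesis gives $\varepsilon_n\le\rho^2/C_1^2$, so $A_n\in\Sdpp$ and $\|\Omega-A_n^{-1}\|_{A_n^{-1}}=\varepsilon_n$. For large $C_1$, each sample partial correlation is then within $\rho/2$ of its true value. Theorem~\ref{thm:main}(i) gives the correct sign on every edge. If the set $Z$ of missing edges is nonempty, it has $D_Z(A_n)\le\varepsilon_n^2$ and $\gamma\ge\rho/2$, so Theorem~\ref{thm:main}(ii) applies.

Statement (i) follows from $\varepsilon_n=O_P(n^{-1/2})$. For (ii), the displayed hypothesis holds on the event $\varepsilon_n\le\lambda^2$, provided $\lambda\le\rho/C_1$. All singular values of a standard Gaussian $n\times d$ matrix are within $\sqrt d+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ \citep[Theorem II.13]{davidson}. Since $\|\cdot\|_F\le\sqrt d\,\|\cdot\|_\op$, this gives $\lambda^4\le Cd\{d+\log(2/\alpha)\}/n$ for the stated $n$.
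\end{proof}

\subsection{Family-wise error rate control}

Corollary~\ref{cor:rec} says nothing when some edges are too weak to be detected, whereas FWER control should not depend on $\rho$. We obtain it by applying Theorem~\ref{thm:main}(ii) to one pair at a time. Call a possibly random $q>0$ a \emph{critical value of level $\alpha$} if, with probability at least $1-\alpha$, either $A_n$ is singular or $|r_e(A_n^{-1})|\le q$ for every missing edge $e$.

\begin{algorithm}[ht]
\caption{Tuning the penalty \eqref{eq:pen} for FWER control}\label{alg}
\begin{algorithmic}
\State Input: $A_n$ and a critical value $q$ of level $\alpha$.
\If{$A_n\in\Sdpp$ and $2q\le c^2\tau(A_n)^2$}
\State Return $\hat K_\lambda(A_n)$ with $\lambda=2q/\{c\,\tau(A_n)\}$.
\Else
\State Return a diagonal matrix, that is, the empty graph.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{corollary}[Finite-sample FWER]\label{cor:fwer}
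For every $n$ and every $\Omega\in\Sdpp$, Algorithm~\ref{alg} selects a false edge with probability at most $\alpha$. For a fixed distribution with finite fourth moments and $q=O_P(n^{-1/2})$, its output equals $\Omega+O_P(n^{-1/2})$, and the probability that it selects the true graph has lower limit at least $1-\alpha$.
\end{corollary}

\begin{proof}
In the first branch, $\lambda\le c\tau(A_n)$ and $q\le1/2$. If $|r_e(A_n^{-1})|\le q$, then $\sqrt{D_{\{e\}}(A_n)}\le2q=c\lambda\tau(A_n)$. Theorem~\ref{thm:main}(ii) with $Z=\{e\}$ gives $\hat K_e=0$, which proves the first claim. For the second, $\tau(A_n)\to\tau(\Sigma)>0$ in probability. So the first branch is taken with probability tending to one, $\lambda=O_P(n^{-1/2})$, and Theorem~\ref{thm:main}(i) applies.
\end{proof}

There are two natural critical values. For Gaussian data with $n\ge d$, the sample partial correlation $r$ of a missing edge satisfies $r\sqrt{n-d+1}/\sqrt{1-r^2}\sim t_{n-d+1}$, and $q$ can be the Bonferroni cutoff. The selected graph is then always a subgraph of the one selected by Holm's procedure with exact $p$-values. \citet{tran} observed a resemblance between RobSel and Holm's procedure in simulations. For our penalty, one inclusion holds for every data set.

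For general distributions, the radius \eqref{eq:robsel} gives the critical value $q=2d\delta/\lambda_{\min}(A_n)$. If $q\ge1$ there is nothing to check. Otherwise, on the event $\|A_n-\Sigma\|_\infty\le\delta$ we have $\|A_n^{-1/2}\Sigma A_n^{-1/2}-I\|_\op\le q/2$. Hence $\|A_n^{1/2}\Omega A_n^{1/2}-I\|_\op\le q$, and $|r_e(A_n^{-1})|\le q$ whenever $\Omega_e=0$.

\section{Wasserstein formulations and counterexamples}

In this section $R$ is a norm $N$ on symmetric matrices, so that \eqref{eq:est} is a Wasserstein DRO problem. We show that the existence of a valid ground metric depends on the condition number, and then specialize the negative argument to the graphical lasso.

\subsection{Ground metrics for which RobSel is valid}

\begin{theorem}[FWER of Wasserstein DRO]\label{thm:norm}\
\begin{enumerate}
\item[(i)] For every $d\ge2$ and $1\le\kappa<\sqrt2$, there are a norm $N$ and $\delta_0>0$ with the following property. If $\Sigma$ has condition number at most $\kappa$ and $\|A-\Sigma\|_\infty\le\delta\le\delta_0\|\Sigma\|_\op$, then $\hat K_\delta(A)$ has no false edge. In particular, the radius \eqref{eq:robsel} gives FWER at most $\alpha$ for all large $n$.
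\item[(ii)] For every $d\ge3$ and every norm $N$, there is a Gaussian distribution with condition number below $98$ such that
\[
\liminf_{n\to\infty}\ \mathbb P\{\hat K_{\lambda_n}(A_n)\text{ has a false edge}\}\ge1/2
\]
for all radii $\lambda_n\ge0$, possibly data dependent, that tend to zero in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Constants may now depend on $d$ and $\kappa$. Fix $\kappa'\in(\kappa,\sqrt2)$, and let $\cC$ be the open convex cone of matrices in $\Sdpp$ with condition number below $\kappa'$. Put $a=2+\sqrt2$, so that $a/(a-1)=2(a-1)/a=\sqrt2$. Define
\[
N_0(K)=|K|^{a/d}\,(\tr K^{-1})^{a-1},\qquad N_1(K)=N_0(K)\{1+\eta P(K^{-1})\},
\]
with $\eta>0$ small. Both functions are positive and homogeneous of degree one.

Write $S=K^{-1}$ and $\bar S=dS/\tr S$. On $\cC$, the eigenvalues of $\bar S$ lie between $1/\kappa'$ and $\kappa'$. Hence
\[
\nabla N_0=d^{-1}N_0\,S\{aI-(a-1)\bar S\}
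\]
is positive definite. Let $U\ne0$ satisfy $\tr(US)=0$, and put $W=S^{1/2}US^{1/2}$. The second derivative of $N_0$ in direction $U$, divided by $N_0$, is
\[
d^{-1}\tr\big[W^2\{2(a-1)\bar S-aI\}\big]+(a-1)(a-2)\{d^{-1}\tr(W\bar S)\}^2>0.
\]
By homogeneity, the Hessian of $N_0$ is therefore positive semidefinite with kernel spanned by $K$. These statements also hold on the closure of the slice $\{K\in\cC:\tr K=1\}$, which is compact. There the gradient is uniformly positive definite, and so is the Hessian in directions of trace zero.

By \eqref{eq:minor} and the criterion in Step 4, $N_1$ is convex on the slice for small $\eta$, and hence on $\cC$. Its subgradients $G$ are within $O(\eta)$ of $\nabla N_0$, so they are bounded and positive definite. Set
\[
N_2(K)=\max\Big\{\eta'\|K\|_F,\ \sup_G|\tr(GK)|\Big\},
\]
where $G$ ranges over all subgradients of $N_1$ on $\cC$. This is a norm. For $K\in\cC$ we have $0\le\tr(GK)\le N_1(K)$, with equality on the right when $G$ is a subgradient at $K$. So $N_2=N_1$ on $\cC$ for small $\eta'>0$.

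We take $N=MN_2$ with $M\ge1$ large, and put $\lambda=M\delta$. By scaling, assume $\|\Sigma\|_\op=1$. The case $\delta=0$ is trivial. The optimality condition shows that $S=\hat K^{-1}$ satisfies $S-A=O(\lambda)$. Let $Z$ be the set of missing edges, so that $\sqrt{D_Z(A)}=O(\delta)$.

Suppose that $\hat K$ does not vanish on $Z$, and form the segment $S_v$ of Step 5. It stays within $O(\lambda)$ of $\Sigma$, so $S_v^{-1}\in\cC$ when $\lambda$ is small. Along it, $\tr S_v$ is constant and $|S_v|$ decreases, so $N_0(S_v^{-1})$ increases. Now $\tau$ is bounded below on $\cC$, and $b=O(\lambda)$. By \eqref{eq:kink}, the left derivative of $N_2(S_v^{-1})$ at $1$ is therefore at least $c'b$ for some $c'>0$. Minimality and \eqref{eq:ell}, with $\beta=O(\lambda)$, give $c'\lambda\le C(\delta+\lambda^2)$. This is false if we choose first $M$ large and then $\delta_0$ small. The last claim follows because the radius \eqref{eq:robsel} tends to zero.

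\medskip
(ii) We first show that the conclusion holds at any $\Omega$ for which
\begin{equation}\label{eq:bad}
N(\Omega+\Omega Y\Omega)<N(\Omega)\quad\text{for some symmetric $Y$ supported on the missing edges.}
\end{equation}
This part is a version of the usual necessity argument for irrepresentability \citep[compare][]{lee,graczyk}. Put $U=\Omega Y\Omega$, $S=\hat K^{-1}$ and $\Delta=\hat K-\Omega$. Optimality gives $S-A_n=\lambda_nG$ for a subgradient $G$ of $N$ at $\hat K$. With probability tending to one, $\|\Delta\|_F\le C(\lambda_n+\|A_n-\Sigma\|_F)$ and
\[
\tr(UG)\le N(\hat K+U)-N(\hat K)\le-c'<0.
\]
If $\hat K$ has no false edge, then $\tr(Y\Delta)=0$. Since $\Omega S\Omega=\Omega-\Delta+\Delta S\Delta$, this gives $\tr\{U(S-\Sigma)\}=O(\|\Delta\|_F^2)$. Therefore, once $\lambda_n$ is small,
\[
\tr\{U(A_n-\Sigma)\}\ge c'\lambda_n-C(\lambda_n^2+\|A_n-\Sigma\|_F^2)\ge-C\|A_n-\Sigma\|_F^2.
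\]
After multiplication by $\sqrt n$, the left side has a nondegenerate centered normal limit and the right side tends to zero in probability. So the probability of no false edge has upper limit at most $1/2$.

It remains to find $\Omega$ satisfying \eqref{eq:bad}. The matrices
\[
\Omega_3=\begin{pmatrix}1&2&0\\2&9&2\\0&2&1\end{pmatrix},\qquad
Y_3=\begin{pmatrix}0&0&-1\\0&0&0\\-1&0&0\end{pmatrix}
\]
satisfy $\Omega_3+\Omega_3Y_3\Omega_3=I+Y_3$. The eigenvalues of $\Omega_3$ are $1$ and $5\pm2\sqrt6$, so its condition number is $49+20\sqrt6<98$. Let $\Omega$ and $Y$ be block diagonal, with $\lfloor d/3\rfloor$ copies of these matrices. Pad $\Omega$ with an identity block and $Y$ with zeros. Then $\Omega+\Omega Y\Omega=I+Y$ and $\tr\Omega\ge13d/5$.

Let $\bar N(K)=\sum_QN(QKQ^\top)$, where $Q$ ranges over the signed permutation matrices. This is an invariant norm. The average of the matrices $Q\Omega Q^\top$ is $(\tr\Omega/d)I$, so $\bar N(I)\le\frac5{13}\bar N(\Omega)$. If $Q$ flips the sign of the first variable in each copy of $\Omega_3$, then $(\Omega-Q\Omega Q^\top)/2$ is conjugate to $2Y$ by a signed permutation. So $\bar N(Y)\le\frac12\bar N(\Omega)$. It follows that
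\[
\bar N(\Omega+\Omega Y\Omega)\le\Big(\frac5{13}+\frac12\Big)\bar N(\Omega)<\bar N(\Omega).
\]
Hence \eqref{eq:bad} holds for at least one of the pairs $(Q\Omega Q^\top,QYQ^\top)$.
\end{proof}

\subsection{The graphical lasso}\label{sec:lasso}

The $\ell_1$ norm fails well inside the range of Theorem~\ref{thm:norm}(i). Let $d=k+2$ with $k\ge1$, let $\theta=1/(2k)$, and let $\mathbf 1\in\mathbb R^k$ be the vector of ones. Take
\[
\Omega=\begin{pmatrix}1&0&\theta\mathbf 1^\top\\0&1&\theta\mathbf 1^\top\\\theta\mathbf 1&\theta\mathbf 1&I+\theta^2\mathbf 1\mathbf 1^\top\end{pmatrix},\qquad
\|\Omega-I\|_\op\le\frac1{\sqrt{2k}}+\frac1{4k}<1.
\]
Let $Y$ have entries $Y_{12}=Y_{21}=-v$ and zeros elsewhere. For small $v>0$, adding $\Omega Y\Omega$ changes the $\ell_1$ norm of $\Omega$ by $v(2-4k\theta-2k^2\theta^2)=-v/2$. So \eqref{eq:bad} holds, and the graphical lasso with radius \eqref{eq:robsel} has asymptotic FWER at least $1/2$.

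Theorem 1 of \citet{tran} therefore fails for every $d\ge3$ and $\alpha<1/2$, on models whose condition number tends to $1$ as $d$ grows. The difficulty is in the last display of their proof. It bounds the FWER by the probability that the whole limiting estimation error is nonzero, and for the limit used there that probability is one.

\section{Discussion}

Irrepresentability is a limitation of particular penalties, and not of convex regularization of the Gaussian likelihood. One convex penalty recovers every Gaussian graph, and it can be tuned to control the FWER with no assumption on $\Omega$. Within Wasserstein DRO with a norm as ground metric, a suitable metric makes RobSel valid for well-conditioned models, while no metric does so for all models.

These results establish what is possible, and we do not propose them as a replacement for testing in practice. Corollary~\ref{cor:rec} needs order $d^2/\rho^4$ observations, whereas Holm's procedure needs only order $d+\rho^{-2}\log d$. Algorithm~\ref{alg} returns the empty graph unless $q$ is below $\tau(A_n)^2$, which is exponentially small in $d$. We have not optimized the constants, and we prove no power guarantee for $n<d$. The condition number at which Wasserstein formulations cease to be valid lies between $\sqrt2$ and $98$ in every dimension $d\ge3$, and its value remains open.

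\end{document}
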